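# Convergence and Oscillation in Epidemic Networks Formed by Heterogeneous Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents drop links as an infection spreads and restore them as it recedes, one expects waves, especially if different groups react and recover differently. This paper asks whether such waves can persist in Xu's mean-field Susceptible-Infected-Susceptible (SIS) model of strategic link formation. We consider finitely many types of agents who best respond, without delay, to the observed infection level, with parameters above the epidemic threshold. If the level is observed accurately, every trajectory with some initial infection converges to the conjectural equilibrium. The proof covers all nonnegative, non-increasing, locally Lipschitz responses, although the resulting system need not be monotone. If the infections of different types are reported at different rates, a sharp constant appears. The steady state is always locally stable when the largest reporting rate is at most nine times the smallest. For every larger ratio, there is a three-type instance in which the infection level fails to converge from almost every initial state.

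## I. Introduction

An epidemic changes the network on which it spreads, because agents who see many infections form fewer links. Predictions about such networks are usually read off a steady state. They are useful only if the feedback between infection and behavior actually leads there.

Xu [1] introduced an SIS model in which each healthy agent chooses a number of links by weighing their benefit against the utility lost while infected. For identical agents, he proved that best responses to the current infection level drive the system to the conjectural equilibrium (CE). That system is one-dimensional. For agents with different curing rates, he proved that the CE is unique, but did not study the best-response dynamics.

These dynamics have the usual ingredients of an oscillator. A rise in the infection level can raise the infection rate of one type and lower that of another, and the types follow these changes on different time scales. We therefore ask: *can heterogeneous agents keep an epidemic oscillating by best responding to it?* The answer depends on what they observe. Above the epidemic threshold, we prove the following.

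- **With accurate observation, they cannot.** Every nonzero trajectory converges to the CE, for any finite number of types (Theorem 1). The asymptotic rate is at least that of the fixed network with the equilibrium degrees (Proposition 3). The same theorem removes the parameter restrictions from known convergence results for degree-based SIS models with nonmonotone incidence (Corollary 1).
- **Local stability survives a reporting bias of nine.** Health states are private in [1], so a published infection level may count some types more fully than others. If the reporting weights differ by a factor of at most 9, the steady state is locally stable, whatever the utilities and curing rates (Theorem 2).
- **The constant nine is optimal.** For every larger factor, there is an instance with three types and a common utility that oscillates forever from almost every initial state. This happens even though the published level is exactly correct at the CE (Theorem 3). Two types converge under any bias (Proposition 4).

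Section II reviews related work and Section III gives the model. Sections IV and V treat unbiased and biased observation. Section VI concludes.

## II. Related Work

For fixed strategies, global convergence of multi-type SIS epidemics is due to Lajmanovich and Yorke [2]. Their result extends to cooperative systems with concave nonlinearities [3]. Cooperativity requires each type's infection rate to increase with the infection level, and best responses can violate this.

The closest convergence results concern degree-based SIS models with one prescribed response function. Li [4] found the threshold and proved permanence for a nonmonotone incidence rate. Zhang and Sun [5] proved local stability for a model with behavioral feedback. Wei and coauthors [6], [7] obtained global convergence for these models when the behavioral parameter is large or the reproduction number lies in $(1,2]$. Theorem 1 needs neither restriction, and it allows each type its own response function and curing rate.

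A second line of work studies continuous-time adjustment in aggregative games. Elkind, Ghosh and Goldberg [8] prove convergence of best-response dynamics in Tullock contests. The preprint [9, Sec. 5.1] gives a convergence criterion for aggregative games, related to the share functions of [10]. Proposition 2 below belongs to this family, and we claim nothing new about contests. The particular difficulty of the epidemic is that each coordinate relaxes at a speed that is itself a nonmonotone function of the aggregate. Our plan of proving an integral inequality for each subsystem and adding the results comes from dissipativity theory [11]. Lemma 1 is in the spirit of the inequalities in [12], [13].

Behavior is known to produce epidemic oscillations when information is delayed or when behavior has dynamics of its own [14]–[16]. In Section V the response is instantaneous, and the oscillation comes from unequal reporting. We know of no earlier sharp threshold for this effect.

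## III. Model

### A. Setting

We use the heterogeneous model of [1, Sec. VI]. There are $K$ types. Type $k$ has population share $w_k>0$ and curing rate $\delta_k>0$, and a fraction $\theta_k$ of it is infected. The infection level is $\theta=\sum_k w_k\theta_k$.

A healthy agent with $a$ links is infected at rate $\beta\theta a$ and earns utility at rate $u(a)=b(a)-c_0a$. We assume that $b$ is twice continuously differentiable, with $b(0)=0$, $b'>0$ and $b''<0$, and that $u$ has a maximizer $W>0$. Infected agents earn nothing, and the discount rate is $\rho>0$.

Agents observe the *reported level*
$$\sigma=\sum_k\lambda_kw_k\theta_k,\qquad \lambda_k>0,$$
and take it at face value. The *bias* is $\Lambda=\max_k\lambda_k/\min_k\lambda_k$. Observation is *accurate* if all $\lambda_k=1$, which is the case considered in [1].

### B. Strategies

As in [1, Sec. V.B], an agent treats the observed level as permanent. A type $k$ agent then maximizes $u(a)/(\rho+\delta_k+\beta\sigma a)$. The first-order condition is
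$$u'(a)(\rho+\delta_k+\beta\sigma a)-\beta\sigma u(a)=0. \tag{1}$$
The left side has a negative derivative in $a$, is positive at $0$, and is nonpositive at $W$. So the best response $a_k(\sigma)\in(0,W]$ is unique and $C^1$, with $a_k(0)=W$ and
$$a_k'(\sigma)=\frac{\beta\,[u(a_k)-a_ku'(a_k)]}{u''(a_k)\,(\rho+\delta_k+\beta\sigma a_k)}<0. \tag{2}$$

More generally, call $a_k:[0,\infty)\to[0,\infty)$ a *cautious response* if it is non-increasing and locally Lipschitz. This includes best responses with type-specific utilities and discount rates. Type-specific infection rates can be absorbed into $a_k$.

The state evolves in the invariant cube $[0,1]^K$ according to
$$\dot\theta_k=\beta\theta\,a_k(\sigma)(1-\theta_k)-\delta_k\theta_k. \tag{3}$$
Throughout, we assume that the epidemic is above threshold:
$$R_0:=\beta\sum_k w_ka_k(0)/\delta_k>1.$$

Even with accurate observation, (3) need not be cooperative. By (2), the rate $\beta\theta a_k(\theta)$ decreases in $\theta$ wherever $|u''(a_k)|$ is small enough. This can happen for some types and not for others.

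### C. Steady state

**Proposition 1.** *For any cautious responses and reporting weights, (3) has exactly one nonzero rest point. Every solution with $\theta(0)>0$ satisfies $\inf_{t\ge0}\theta(t)>0$.*

*Proof.* At a nonzero rest point,
$$\theta_k=\frac{\beta\theta a_k(\sigma)}{\delta_k+\beta\theta a_k(\sigma)},\qquad \sum_k\frac{w_k\beta a_k(\sigma)}{\delta_k+\beta\theta a_k(\sigma)}=1. \tag{4}$$
The sum is non-increasing in $\sigma$, is below $1$ at $\theta=1$, and is strictly decreasing in $\theta$ unless it vanishes. Let $\Theta(\sigma)$ be the positive root of the second equation, or $0$ if there is none. Then $\Theta$ is continuous and non-increasing, and $\Theta(0)>0$.

Substituting $\Theta(\sigma)$ into the first equation gives continuous non-increasing functions $X_k(\sigma)$. Nonzero rest points correspond to positive solutions of $\sigma=\sum_k\lambda_kw_kX_k(\sigma)$. The right side is non-increasing and positive at $0$, so there is exactly one.

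For the second claim, $Z=\sum_kw_k\theta_k/\delta_k$ satisfies
$$\dot Z=\theta\Big[\beta\sum_kw_k(1-\theta_k)a_k(\sigma)/\delta_k-1\Big].$$
The bracket tends to $R_0-1>0$ as the state tends to zero. Hence $\dot Z>0$ on some range $0<Z\le z_0$, and $Z(t)\ge\min\{Z(0),z_0\}$. ∎

We call this rest point the *steady state* and mark its values with a star. With best responses and accurate observation, (1) and (4) are the equations of the CE in [1, Theorem 3].

For $C^1$ responses, put $y_k=w_k(\theta_k-\theta_k^*)$. The linearization of (3) is
$$\dot y_k=-d_ky_k+\alpha_k\sum_jy_j-e_k\sum_j\lambda_jy_j, \tag{5}$$
where
$$d_k=\delta_k+\beta\theta^*a_k^*,\qquad \alpha_k=\beta w_ka_k^*(1-\theta_k^*),\qquad e_k=\beta w_k\theta^*(1-\theta_k^*)\,|a_k'(\sigma^*)|.$$
By (4),
$$\alpha_k=\frac{w_k\delta_k\theta_k^*}{\theta^*},\qquad \sum_k\frac{\alpha_k}{d_k}=\sum_k\frac{w_k\theta_k^*(1-\theta_k^*)}{\theta^*}\in(0,1). \tag{6}$$

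## IV. Epidemics with Unbiased Observation

The convergence proof uses only two properties of the dynamics. Call a continuous function $f:(0,\infty)\times[0,\infty)\to\mathbb R$ *admissible* if

- **(A)** $f(\theta,x)$ is non-increasing in $x$;
- **(B)** $f(\tau\theta,\tau x)\le\tau f(\theta,x)$ for all $\tau\ge1$.

No monotonicity in $\theta$ is required.

### A. An inequality for a single type

**Lemma 1.** *Let $p:[t_0,t_1]\to[m,M]$ be $C^1$. Let $\Phi(\eta,t)\ge0$ be continuous on $[m,M]\times[t_0,t_1]$ and non-increasing in $t$. Then*
$$-\int_m^{p(t_0)}\Phi(\eta,t_0)\,d\eta\;\le\;\int_{t_0}^{t_1}\Phi(p(t),t)\,\dot p(t)\,dt\;\le\;\int_{p(t_0)}^M\Phi(\eta,t_0)\,d\eta.$$

*Proof.* The function $Q(t)=\int_{p(t)}^M\Phi(\eta,t)\,d\eta$ is continuous and nonnegative. For $t'>t$ we have $Q(t')\le\int_{p(t')}^M\Phi(\eta,t)\,d\eta$. So the upper right Dini derivative of $Q$ is everywhere at most the continuous function $-\Phi(p(t),t)\dot p(t)$. Therefore
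$$\int_{t_0}^{t_1}\Phi\,\dot p\,dt\le Q(t_0)-Q(t_1)\le Q(t_0).$$
This is the upper bound. Reflecting $p$ and $\eta$ gives the lower bound. ∎

In particular, the integral is nonpositive if $p$ never exceeds its initial value, and nonnegative if $p$ never falls below it.

**Lemma 2.** *Let $f$ be admissible, and let $\theta:[0,\infty)\to[m,M]$ be any $C^1$ function, with $m>0$. Let $x>0$ solve $\dot x=f(\theta,x)$, and put*
$$v=\dot\theta/\theta,\qquad g=\dot x/x,\qquad r=x/\theta.$$
*Then for every $T>0$,*
$$\int_0^T r\max\{-gv,\;g(v-g)\}\,dt\;\ge\;-\int_m^M\frac{|f(\eta,x(0))|}{\eta^2}\,d\eta. \tag{7}$$

*Proof.* The integrand is continuous and vanishes where $\dot x=0$. So the integral is a sum over the components $(t_0,t_1)$ of $\{t\in(0,T):\dot x\neq0\}$. Fix one component, and let $\epsilon=\pm1$ be the sign of $\dot x$ on it. Define
$$\Phi_1(\eta,t)=\frac{[\epsilon f(\eta,x(t))]^+}{\eta^2},\qquad \Phi_2(\eta,t)=\left[\epsilon\,\frac{f(x(t)/\eta,\,x(t))}{x(t)}\right]^+.$$
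Both are non-increasing in $t$ on $[t_0,t_1]$, the first by (A) and the second by (B). Since $\dot r=r(g-v)$,
$$-rgv=-\epsilon\,\Phi_1(\theta,t)\,\dot\theta,\qquad rg(v-g)=-\epsilon\,\Phi_2(r,t)\,\dot r. \tag{8}$$
It suffices to bound from below the integral of either expression in (8). Write $\theta_0,x_0,r_0$ for the values at $t_0$.

*Case 1: $\dot x(t_0)=0$ and $\epsilon=1$.* Suppose that $\theta\ge\theta_0$ and $r\ge r_0$ at some time in $(t_0,t_1)$. Then $\tau=\theta/\theta_0\ge1$ and $x\ge\tau x_0$. Hence
$$f(\theta,x)\le f(\tau\theta_0,\tau x_0)\le\tau f(\theta_0,x_0)=0,$$
which contradicts $\dot x>0$. So at each time, $\theta<\theta_0$ or $r<r_0$. The two cannot hold together, because $r\theta=x>x_0$. Both conditions are open, so by connectedness one of them holds on all of $(t_0,t_1)$. By Lemma 1, the corresponding expression in (8) has a nonnegative integral.

*Case 2: $\dot x(t_0)=0$ and $\epsilon=-1$.* If $\theta\le\theta_0$ and $r\le r_0$ at some time, then $\tau=\theta/\theta_0\le1$ and
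$$f(\theta,x)\ge f(\tau\theta_0,\tau x_0)\ge\tau f(\theta_0,x_0)=0,$$
which contradicts $\dot x<0$. As in Case 1, either $\theta>\theta_0$ throughout or $r>r_0$ throughout. Lemma 1 again gives a nonnegative integral.

*Case 3: $\dot x(t_0)\ne0$.* This forces $t_0=0$, so it occurs for at most one component. Lemma 1, applied to $\Phi_1$ on $[m,M]$, bounds the contribution of this component below by the right side of (7). ∎

Lemma 2 rests on a dichotomy. While a type's infection grows from rest, either the overall level stays below its starting value or the type's share of the infections does. Each alternative supplies one term of the maximum in (7).

### B. Convergence

**Lemma 3.** *Let $z:\mathbb R\to\mathbb R$ be bounded and $C^1$. Suppose that, on each component of $\{\dot z\ne0\}$, $\dot z$ is a non-increasing function of $z$. Then $z$ is constant.*

*Proof.* On such a component, $z$ is monotone, so $|\dot z|$ is non-increasing in time. The component has no finite left endpoint, since $\dot z$ would vanish there. Hence $z$ is unbounded as $t\to-\infty$, a contradiction. ∎

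**Proposition 2.** *Let $f_1,\dots,f_K$ be admissible, and let $x(t)$, $t\ge0$, solve*
$$\dot x_k=f_k(\theta,x_k),\qquad\theta=\sum_kw_kx_k.$$
*Suppose that $0<m\le\theta(t)\le M$ for all $t$, and that each $x_k$ is either positive or identically zero. Then every limit point of $x(t)$ is a rest point.*

*Proof.* Use the notation of Lemma 2 for each positive coordinate. Summing over these coordinates gives $\sum_kw_kr_k=1$ and $\sum_kw_kr_kg_k=v$. Hence $\sum_kw_kr_k\,v(v-g_k)=0$. We also have the identity
$$\max\{-gv,\;g(v-g)\}=v(v-g)-\min\{v^2,(v-g)^2\}.$$
Adding the inequalities (7) with weights $w_k$ therefore yields
$$\int_0^\infty\sum_kw_kr_k\min\{v^2,(v-g_k)^2\}\,dt<\infty. \tag{9}$$

On the compact set $\Omega=\{x\ge0:m\le\theta\le M\}$, the quantities $v=\sum_kw_kf_k/\theta$ and $\dot r_k=f_k/\theta-r_kv$ are continuous functions of the state. So is
$$\Psi=\sum_kw_k^2\min\{r_k^2v^2,\;\dot r_k^2\}.$$
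Since $w_kr_k\le1$, (9) implies $\int_0^\infty\Psi(x(t))\,dt<\infty$.

Let $x(t_n)\to\bar x$ with $t_n\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_n+\cdot)$ converges locally uniformly to a solution $\tilde x:\mathbb R\to\Omega$ with $\tilde x(0)=\bar x$. Along this solution, $\Psi\equiv0$.

Consider an interval on which $v\neq0$ along $\tilde x$. There $\Psi=0$ forces $r_k\dot r_k=0$, so every $r_k$ is constant. On this interval,
$$\frac{d}{dt}\ln\theta=\sum_kw_k\frac{f_k(\theta,r_k\theta)}{\theta},$$
and the right side is non-increasing in $\theta$ by (B). By Lemma 3, $\theta$ is constant along $\tilde x$. Now (A) and Lemma 3 show that each $\tilde x_k$ is constant. Hence $\bar x$ is a rest point. ∎

**Theorem 1.** *Let the responses be cautious, with $R_0>1$ and $\Lambda=1$. Then every solution of (3) with $\theta(0)>0$ converges to the steady state. In particular, best responses under accurate observation converge to the CE.*

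*Proof.* Let $\lambda$ be the common reporting weight. On the cube, (3) has the form in Proposition 2 with
$$f_k(\theta,x)=\beta\theta a_k(\lambda\theta)(1-x)^+-\delta_kx.$$
Property (A) is clear. Property (B) holds because
$$f_k(\tau\theta,\tau x)/\tau=\beta\theta\,a_k(\tau\lambda\theta)(1-\tau x)^+-\delta_kx$$
is non-increasing in $\tau$.

Since $\dot\theta_k\ge-\delta_k\theta_k$, each coordinate is either identically zero or positive from some time on. We restart the clock after these times. By Proposition 1, $\theta$ is bounded away from zero. By Proposition 2, every limit point is then a nonzero rest point, and there is only one. ∎

Thus no combination of curing rates and cautious responses can sustain waves under unbiased observation. The theorem also applies to networks with prescribed degrees.

**Corollary 1.** *Let $P$ be a degree distribution with finite support, and let $\chi$ be a cautious response with $\chi(0)=1$. Consider*
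$$\dot I_k=\beta k(1-I_k)\,\Theta\chi(\Theta)-\delta I_k,\qquad \Theta=\sum_k\frac{kP(k)}{\langle k\rangle}I_k,$$
*where $k$ ranges over the positive degrees in the support. If $\beta\langle k^2\rangle>\delta\langle k\rangle$, every solution in the unit cube with $\Theta(0)>0$ converges to the unique endemic equilibrium.*

*Proof.* Take $w_k=kP(k)/\langle k\rangle$ and $a_k=k\chi$ in Theorem 1. ∎

This covers the factor $\chi=1/(1+\nu\Theta^2)$ of [4], [6] for every $\nu>0$. It also covers the feedback factor $1-\nu\Theta$ of [5], [7] on the invariant region where that factor is nonnegative.

### C. Rate of convergence

For best responses, all $\alpha_k$ are positive. By (6), there is a unique $\gamma\in(0,\min_kd_k)$ with $\sum_k\alpha_k/(d_k-\gamma)=1$.

**Proposition 3.** *With best responses and accurate observation, every solution with $\theta(0)>0$ satisfies*
$$\limsup_{t\to\infty}\frac1t\ln\max_k|\theta_k(t)-\theta_k^*|\;\le\;-\gamma\;\le\;-\beta\theta^*\min_ka_k^*.$$
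*If the strategies are frozen at $a_k^*$, then $-\gamma$ is the leading eigenvalue at the steady state.*

*Proof.* Suppose that (5) has an eigenvalue $s$ with $\operatorname{Re}s>-\gamma$. Its eigenvector satisfies $(s+d_k)y_k=(\alpha_k-e_k)\sum_jy_j$, so $\sum_jy_j\ne0$. Dividing by $s+d_k$ and summing gives
$$1=\sum_k(\alpha_k-e_k)\operatorname{Re}\frac1{s+d_k}\le\sum_k\frac{\alpha_k}{\operatorname{Re}s+d_k}<1,$$
a contradiction. The first inequality now follows from Theorem 1 and linearization. Frozen strategies have $e_k=0$, and then $y_k=\alpha_k/(d_k-\gamma)$ is an eigenvector for $-\gamma$.

Finally, let $h=\beta\theta^*\min_ka_k^*$. Then $d_k-h\ge\delta_k$, so (6) gives $\sum_k\alpha_k/(d_k-h)\le1$. Hence $\gamma\ge h$. ∎

## V. Epidemics with Biased Observation

When $\Lambda>1$, infection is driven by one average of the state and behavior by another, so Proposition 2 no longer applies. We now find exactly how much bias local stability can tolerate.

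### A. Bias at most nine

**Theorem 2.** *Let the responses be cautious and $C^1$, with $R_0>1$. If $\Lambda\le9$, the steady state is locally exponentially stable.*

*Proof.* Only the products $e_k\lambda_j$ appear in (5), so we may rescale and assume $1\le\lambda_k\le9$. Suppose that $s$ is an eigenvalue with $\operatorname{Re}s\ge0$ and eigenvector $y$. By conjugation, we may take $\operatorname{Im}s\ge0$. Put $\pi_k=\alpha_k/d_k$ and $L_k=d_k/(s+d_k)$, and define
$$D=1-\sum_k\pi_kL_k,\qquad N=1+\sum_k(\lambda_k-1)\pi_kL_k,$$
$$B=\sum_k\frac{e_k}{s+d_k},\qquad C=\sum_k\frac{(\lambda_k-1)e_k}{s+d_k}.$$
Since $|L_k|\le1$, (6) gives $\operatorname{Re}D>0$.

Let $Y=\sum_ky_k$ and $S=\sum_k\lambda_ky_k$. Then $y_k=\pi_kL_kY-e_kS/(s+d_k)$. Summing with weights $1$ and with weights $\lambda_k-1$ gives
$$DY=-BS,\qquad(1+C)S=NY.$$
If $S=0$, then $Y=0$ and $y=0$. So $S\ne0$, and
$$1+C+B\,\frac ND=0. \tag{10}$$

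We claim that $\operatorname{Re}(N\bar D)\ge0$. Add an index $0$ with $\pi_0=1-\sum_{k\ge1}\pi_k$, $\lambda_0=1$ and $L_0=0$. Write $\mathbb E$ for the average with weights $\pi_k$, and let $z_k=1-L_k$. Since $\operatorname{Re}s\ge0$, we have $|L_k|^2\le\operatorname{Re}L_k$, and hence $|z_k|^2\le\operatorname{Re}z_k$.

With $P=\mathbb E[(\lambda-1)z]$, we have $D=\mathbb Ez$ and $N=\mathbb E\lambda-P$. The bound on the bias enters through
$$(\lambda+3)^2-16\lambda=(\lambda-1)(\lambda-9)\le0.$$
Together with the Cauchy–Schwarz inequality, this gives
$$16\operatorname{Re}(P\bar D)\le|P+4D|^2=\big|\mathbb E[(\lambda+3)z]\big|^2\le\mathbb E\big[(\lambda+3)^2\big]\,\mathbb E|z|^2\le16\,(\mathbb E\lambda)\operatorname{Re}D,$$
which proves the claim.

Equation (10) fails if all $e_k=0$. It also fails if $s$ is real, because its left side is then at least $1$. In the remaining case, $\operatorname{Im}s>0$ and
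$$\arg B\in(-\tfrac\pi2,0),\qquad \arg N\in(-\tfrac\pi2,0],\qquad \arg D\in(0,\tfrac\pi2),\qquad \operatorname{Im}C\le0.$$
The claim now gives $\arg(N/D)\in[-\frac\pi2,0)$. Thus $\arg(BN/D)\in(-\pi,0)$, and the left side of (10) has a negative imaginary part. This is a contradiction. ∎

The bound does not depend on the number of types, the spread of the curing rates, or the strength of the responses.

### B. Bias above nine

**Theorem 3.** *For every $\Lambda>9$, there is an instance with three best-responding types, a common smooth utility, common $\beta$ and $\rho$, $R_0>1$, and reporting bias $\Lambda$, such that:*

1. *the steady state is the CE, and $\sigma^*=\theta^*$;*
2. *for every nonzero initial state outside a curve of measure zero, $\theta(t)$ has no limit.*

*Proof.* *Step 1: an unstable matrix.* Fix $q$ with $0<q<\frac{3(\Lambda-9)}{2(\Lambda+15)}$, and let
$$J=\begin{pmatrix}-3/4&1/4&1/4\\ 9/4&-3/4&9/4\\ -q\Lambda&-q&-q\end{pmatrix}.$$
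Its characteristic polynomial is $s^3+p_2s^2+p_1s+p_0$, with
$$p_2=\tfrac32+q,\qquad p_1=\tfrac14q(\Lambda+15),\qquad p_0=\tfrac34q(\Lambda+3).$$
The choice of $q$ gives $p_0>p_1p_2$. So the polynomial is positive at $-p_2$ and has a real root below $-p_2$. The other two roots have a positive sum. Since all coefficients are positive, there is no positive real root, so these two form a non-real pair with positive real part. We now build instances whose linearizations approach $J$.

*Step 2: the population.* For small $\varepsilon>0$, take $\rho=1$, $\beta=\frac52+\varepsilon^2$, and
$$(\delta_1,\delta_2,\delta_3)=(1,3,\varepsilon),\qquad \beta\,(w_1,w_2,w_3)=(\tfrac14,\tfrac94,\varepsilon^2).$$
Start with the utility $u_0(a)=2\ln(1+a)-a$. Then $W=1$ and $R_0=1+\varepsilon$.

Let stars denote the CE. Choose $(\lambda_1,\lambda_2,\lambda_3)=\kappa(\Lambda,1,1)$, where $\kappa\in[1/\Lambda,1]$ is such that $\sum_k\lambda_kw_k\theta_k^*=\theta^*$. The CE is then the steady state of (3).

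Since $a_k^*\le1$, equation (4) gives
$$1\le\frac{1}{4(1+\beta\theta^*)}+\frac34+\varepsilon.$$
Thus $\theta^*\to0$ as $\varepsilon\to0$, and (1) gives $a_k^*\to1$. The derivatives in (2) stay bounded. Consequently,
$$(d_k)\to(1,3,0),\qquad(\alpha_k)\to(\tfrac14,\tfrac94,0),\qquad(e_k)\to(0,0,0).$$

*Step 3: the utility.* Fix $\varepsilon<1$ small enough that $\kappa e_3<q$. By (1), the actions $a_1^*,a_2^*,a_3^*$ are distinct points of $(0,1)$. Choose an open interval $I\subset(0,1)$ whose closure contains neither $a_1^*$ nor $a_2^*$, with $a_3^*\in I$. We construct a smooth $u$ with $u''<0$ that equals $u_0$ outside $I$, has the same value and slope as $u_0$ at $a_3^*$, and satisfies
$$u''(a_3^*)=\frac{\kappa e_3}{q}\,u_0''(a_3^*).$$

Take a smooth nonnegative bump of width $\eta$ whose maximum, attained at $a_3^*$, is $(1-\kappa e_3/q)|u_0''(a_3^*)|$. Add multiples of four fixed bumps with disjoint interval supports in $I\setminus\{a_3^*\}$, two on each side of $a_3^*$. Choose the multiples so that the sum $\psi$ has zero integral and zero first moment on each side. These multiples are $O(\eta)$. For small $\eta$,
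$$u(a)=u_0(a)+\int_{a_3^*}^a(a-t)\psi(t)\,dt$$
has the stated properties. The benefit $b(a)=u(a)+a$ has $b''<0$ and equals $2\ln(1+a)$ for $a\ge1$, so $b'>0$ everywhere.

Replace $u_0$ by $u$. The first-order conditions at the CE still hold, so the CE and $\kappa$ are unchanged, as is $R_0$. By (2), the only change in (5) is that $\kappa e_3$ now equals $q$. The matrix of (5) therefore tends to $J$ as $\varepsilon\to0$. For small $\varepsilon$, the steady state is hyperbolic with exactly one stable eigenvalue. By the stable manifold theorem, the initial states attracted to it lie on a curve of measure zero.

*Step 4: the infection level.* Suppose that $\theta(0)>0$ and $\theta(t)\to\bar\theta$. By Proposition 1, $\bar\theta>0$. Through each limit point of the trajectory passes a solution in the cube, defined for all real times, with $\theta\equiv\bar\theta$. Along it,
$$\sigma=\kappa\big(\bar\theta+(\Lambda-1)w_1\theta_1\big),$$
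so $\dot\theta_1$ is a non-increasing function of $\theta_1$. By Lemma 3, $\theta_1$ is constant. Then $\sigma$ is constant, and Lemma 3 shows that $\theta_2$ and $\theta_3$ are constant too. Every limit point is thus the steady state, and the initial state lies on the curve from Step 3. ∎

In this example, a small and slowly cured group reacts strongly to the reports. The epidemic is carried by two larger groups that barely react, and the more slowly cured of these two is over-counted. The effect of the small group's behavior passes through both, and reaches the reported level late enough to cause an overshoot. Calibrating the reports at the steady state does not prevent this.

### C. Two types

Three is the smallest number of types for which oscillation can occur. One type is covered by Theorem 1, and two types by the next result.

**Proposition 4.** *With $K=2$, best responses, $R_0>1$ and any reporting weights, every solution with $\theta(0)>0$ converges to the steady state.*

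*Proof.* By Proposition 1, the rates $\beta\theta a_k(\sigma)$ stay between two positive constants. So the limit set is a compact subset of the open square. There,
$$\dot\theta_k/\theta_k=\beta\,(\theta/\theta_k)\,a_k(\sigma)\,(1-\theta_k)-\delta_k$$
has a negative derivative in $\theta_k$. Indeed, the three variable factors are positive and non-increasing in $\theta_k$, and the last has derivative $-1$.

Hence the vector field divided by $\theta_1\theta_2$ has negative divergence. Dulac's criterion excludes periodic orbits and homoclinic loops. The open square contains exactly one rest point, so the Poincaré–Bendixson theorem gives convergence. ∎

## VI. Conclusions

In the mean-field SIS model of strategic link formation, heterogeneous agents who observe the true infection level always reach the conjectural equilibrium from a nonzero initial state, provided that $R_0>1$. Under-reporting all types equally changes the limit but preserves convergence. Unequal reporting can destroy convergence, and nine is the largest bias under which local stability is guaranteed.

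Theorem 2 is a local statement. We have not determined whether all trajectories converge when $1<\Lambda\le9$ and $K\ge3$. The utility in Theorem 3 is constructed for the purpose, so a particular utility may tolerate a larger bias. Finally, all types here draw their links from one common pool. If agents also choose which types to follow, there are several aggregates and the argument of Section IV does not apply as it stands.
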